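# Weighted sums are almost lossless for multiobjective cut and labeling problems on minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A σ-approximation algorithm for the weighted sum scalarization of a $p$-objective minimization problem yields the guarantee $\sigma p+\varepsilon$, and supported solutions cannot avoid the factor $p$. We remove this factor for a large class of problems on graphs excluding a fixed minor. The class consists of all labeling problems with bijection and two-literal constraints, vertex deletions, and arbitrary nonnegative label costs. It includes directed edge and vertex cuts, closure problems, weighted 2-SAT, and Potts labeling.

For minimization problems, we give a randomized polynomial-time algorithm that achieves $\sigma+\varepsilon$ in all objectives. It fixes the labels on a separator and uses different weights on different sides of it. In particular, multiobjective minimum $s$-$t$-cut admits a randomized approximation scheme on minor-free digraphs. For maximization and mixed problems, we obtain a deterministic quasi-polynomial approximation scheme that needs no weighted sum algorithm.

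## 1 Introduction

Decisions in networks usually have several costs. A set of links that isolates part of a network, for example, has a price, a capacity, and a risk, and no single choice minimizes all three. Since the number of efficient compromises can be exponential, one looks for a small set of solutions that approximates every feasible solution in all objectives at once.

The standard way to reuse a single objective algorithm for this task is to apply it to weighted sums of the objectives. Bazgan, Ruzika, Thielen, and Vanderpooten [5] determined what this achieves. With $p$ minimization objectives, it loses a factor $p$. With maximization objectives, the loss is unbounded.

These lower bounds concern the *supported* solutions, which optimize one weighted sum on the whole instance. They leave open whether the single objective algorithm itself is too weak, or only this way of using it. The question is particularly relevant for minimum $s$-$t$-cut, which [5] singles out as a problem with an easy weighted sum but no fully polynomial approximation scheme.

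### 1.1 Previous work

Papadimitriou and Yannakakis [21] founded the general theory of approximate Pareto sets and showed that multiobjective minimum $s$-$t$-cut has no fully polynomial scheme unless P = NP. The guarantee $\sigma p+\varepsilon$ follows from Glaßer et al. [12]. It was refined, and shown to be tight for supported solutions, in [5]. Helfrich et al. [14] extend this analysis to other scalarizations.

Better results for cuts rely on planarity. Biobjective cuts underlie *network flow interdiction*, for which Phillips [22] gave an approximation scheme in planar networks with one source and one sink. Zenklusen [26] added vertex removals and left open the complexity of the case of many sources and sinks. In general networks, the Lagrangian method of Burch et al. [7] either exceeds the budget by a factor $1+1/\varepsilon$ or exceeds the optimum by a factor $1+\varepsilon$.

The closest approximation scheme is the bicriteria scheme of Fox, Klein, and Mozes [11] for bisection in undirected planar graphs. Cohen-Addad et al. [9] approximate planar sparsest cut in quasi-polynomial time by guessing the few crossings of a solution with a decomposition. Both use planar duality. Chekuri and Jain [8] name the passage from planar to minor-free digraphs as an open direction for directed cut problems. To our knowledge, $p+\varepsilon$ is the best published guarantee for multiobjective $s$-$t$-cut on minor-free digraphs, even on planar ones with many sources and sinks.

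The constraints we consider are the *0/1/all* constraints of Cooper, Cohen, and Jeavons [10]. Their deletion version was studied by Iwata, Yamaguchi, and Yoshida [16].

### 1.2 Our contribution

We prove two general results for these labeling problems on graphs with no $K_r$ minor.

For minimization, a σ-approximation algorithm for weighted sums yields a $(\sigma+\varepsilon,\dots,\sigma+\varepsilon)$-approximation in randomized polynomial time (Theorem 3.7). The weighted sum algorithm must allow some labels to be fixed and some costs to be ignored, as the usual algorithms do. Thus, the number of objectives no longer affects the guarantee. This gives approximation schemes for multiobjective directed cuts and for interdiction with many sources and sinks.

For arbitrary combinations of minimization and maximization objectives, we obtain a deterministic quasi-polynomial approximation scheme (Theorem 5.1). The same tools also give a polynomial-time approximation scheme for the expansion of minor-free digraphs (Corollary 4.3).

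The main difficulty is that hard directed constraints can neither be cut cheaply nor be guessed along arbitrary paths. We construct separators made of three kinds of vertices:

- vertices on a few implication chains, whose labels can be guessed;
- vertices that are cheap to delete;
- vertices whose labels can be overwritten with only local consequences.

Several ingredients are borrowed. The separator construction adapts the clique-building argument of Alon, Seymour, and Thomas [2] and Plotkin, Rao, and Smith [24]. Separators made of directed paths go back to Thorup [25], and sacrificing a light layer goes back to Baker [4]. Proposition 3.4 uses multiplicative weights [3] in the way Räcke [20] does for cut decompositions. We learn where an unknown solution has its cost in the manner of Hardt and Rothblum [13]. Lemma 3.6 is a variant of Blackwell's approachability argument [6].

Section 2 contains the definitions. Section 3 treats minimization problems, and Section 4 gives applications. Section 5 treats maximization and mixed problems, and Section 6 lists open questions.

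## 2 Preliminaries

### 2.1 Labeling problems

**Definition 2.1.** An instance of the *$p$-objective labeling problem* consists of the following data:

- a graph $G=(V,E)$ with $n$ vertices, where parallel edges are allowed;
- a label set $\Sigma$ with $|\Sigma|\ge2$, and an extra label $\star$ meaning *deleted*;
- for each vertex $v$, a list $\Lambda_v\subseteq\Sigma\cup\{\star\}$ and costs $f_v(a)\in\mathbb Z^p_{\ge0}$ for $a\in\Lambda_v$;
- for each edge $uv$, either a *bijection constraint* $\lambda(v)=\beta(\lambda(u))$, with $\beta$ a permutation of $\Sigma$, or a *clause* "$\lambda(u)=a$ or $\lambda(v)=b$", with $a,b\in\Sigma$.

A labeling $\lambda$ is *feasible* if $\lambda(v)\in\Lambda_v$ for all $v$ and every constraint between two undeleted vertices holds. For $X\subseteq V$, let $f(\lambda;X)=\sum_{v\in X}f_v(\lambda(v))$. The objective vector is $f(\lambda)=f(\lambda;V)$.

We use the same notation for scalar costs. A vertex is *deletable* if its list contains $\star$. The set $\Sigma$ is part of the input, and $N$ denotes the encoding length.

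Throughout, $G$ has no $K_r$ minor, where $r\ge4$. A constraint that may be violated at a price is modeled by subdividing its edge with a deletable vertex. This creates no $K_r$ minor.

A pair $(u,a)\in V\times\Sigma$ *forces* $(v,b)$ if, for some edge $uv$, the label $b$ is the only label in $\Sigma$ that satisfies its constraint together with $a$. Across a bijection, every label forces. Across a clause, every label of $u$ except the one named in the clause forces the named label of $v$.

A *chain* is a sequence of pairs, each of which forces the next. Given lengths $\ell_v\ge0$, the length of a chain is the sum of $\ell_v$ over its *inner* positions, that is, all positions but the first and the last. A chain is *short* if its length is at most $1$. Subchains of short chains are short. Shortest chains can be found in polynomial time, and all chains that we construct repeat no pair.

### 2.2 Approximation and weighted sums

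For a minimization problem, a set $P$ of feasible labelings is an *$(\alpha,\dots,\alpha)$-approximation* if, for every feasible $\lambda^*$, some $\lambda\in P$ satisfies $f(\lambda)\le\alpha f(\lambda^*)$ componentwise.

**Definition 2.2.** For $w\in\mathbb Q^p_{>0}$, a set $X\subseteq V$, and a partial labeling $\pi$, the *restricted weighted sum problem* is to minimize $w\cdot f(\lambda;X)$ over all feasible $\lambda$ that extend $\pi$.

We write $\mathrm{WS}_\sigma(w,X,\pi)$ for an algorithm that returns a σ-approximate solution of this problem or reports that it is infeasible. Here, $\sigma\ge1$ is a constant.

Going beyond supported solutions is necessary. The lower bound instance of [5] is an $s$-$t$-cut instance on a path with $p+1$ arcs.

## 3 A $(\sigma+\varepsilon)$-approximation for minimization problems

### 3.1 Separators

Fix lengths $\ell$ and a nonnegative measure $\nu$ on $V$. Two vertices are *linked in* $W\subseteq V$ if they are the two ends of a short chain with all its vertices in $W$. For $S\subseteq W$, let $\operatorname{dist}_W(S,v)$ be the least number of links in $W$ that lead from $S$ to $v$, possibly $\infty$. We use three immediate facts.

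- (D1) Neighbors in $G[W]$ are linked.
- (D2) Distances do not decrease when $W$ or $S$ shrinks.
- (D3) If $\operatorname{dist}_W(S,v)=t$, some connected set contains $v$, meets $S$, is the vertex set of $\max\{t,1\}$ short chains in $W$, and has only vertices at distance at most $t$ from $S$.

**Lemma 3.1.** *Let $\nu(W)>0$ and $0<\alpha\le1/3$. Disjoint sets $Q,U\subseteq W$ with the following properties can be computed in polynomial time.*

*(a) $Q$ is the vertex set of at most $4r^2\lceil r/\alpha\rceil$ short chains.*

*(b) The vertices linked in $W\setminus Q$ to a vertex of $U$ have measure at most $\alpha\nu(W)$.*

*(c) Every component of $G[W\setminus(Q\cup U)]$ has measure at most $(1-1/r)\nu(W)$.*

*Proof.* Scale to $\nu(W)=1$ and put $\Delta=4\lceil r/\alpha\rceil$. Call a set *big* if its measure exceeds $1-1/r$. If $G[W]$ has no big component, take $Q=U=\emptyset$.

Otherwise, we maintain a big connected set $H\subseteq W$ and disjoint connected sets $B_1,\dots,B_k\subseteq W\setminus H$. The sets $B_i$ are pairwise adjacent, each is adjacent to $H$, and together they contain all neighbors of $H$ in $W\setminus H$. With $H$, they form a $K_{k+1}$ minor, so $k\le r-2$.

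Let $S_i$ be the set of vertices of $H$ with a neighbor in $B_i$, and let
$$A_i(t)=\{v\in H:\operatorname{dist}_H(S_i,v)\le t\}.$$
Each $B_i$ carries one of two marks. If it is marked *thin*, it is the vertex set of at most $r\Delta$ short chains. If it is marked *insulated*, then $\nu(A_i(3))\le\alpha/r$. Initially, $H$ is the big component and $k=0$. We repeat the following step.

*Case 1: every $A_i(\Delta)$ is big.* These sets have a common vertex $v$; for $k=0$, take any $v\in H$. Join $v$ to every $S_i$ as in (D3). The result is a thin connected set $B_{k+1}\subseteq H$ adjacent to all $B_i$. If $G[H\setminus B_{k+1}]$ has a big component, it becomes the new $H$. Otherwise, stop and put $L=\emptyset$.

*Case 2: some $A_i(\Delta)$ is not big.* Choose $t\in\{0,4,\dots,\Delta-4\}$ such that the *window* $A_i(t+4)\setminus A_i(t)$ has measure at most $\alpha/r$.

If $G[H\setminus A_i(t)]$ has a big component, it becomes the new $H$, and $B_i$ is replaced by $B_i\cup A_i(t)$, which is connected by (D3). By (D1), the new $S_i$ lies in the old $A_i(t+1)$. Hence, the new $A_i(3)$ lies in the window, and we mark $B_i$ insulated.

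Otherwise, stop and put $L=A_i(t+2)\setminus A_i(t+1)$. By (D1), a connected subset of $H\setminus L$ lies in $A_i(t+1)$ or in $H\setminus A_i(t+2)$, so it is not big.

Whenever $H$ changes, we discard the sets $B_j$ that are no longer adjacent to it. All invariants persist, by (D2) in the case of insulation. As $H$ shrinks in every step, the process stops.

Let $Q$ be the union of the thin sets, including $B_{k+1}$ if we stopped in Case 1. Let $S$ be the union of the sets $S_j$ with $B_j$ insulated, and put
$$U=\big(\{v\in H:\operatorname{dist}_H(S,v)=2\}\cup\{v\in L:\operatorname{dist}_H(S,v)>2\}\big)\setminus Q .$$
Property (a) is clear.

For (b), consider a short chain in $W\setminus Q$ with an end $u\in U$. It can leave $H$ only through a vertex of $S$, which would give $\operatorname{dist}_H(S,u)\le1$. So it stays in $H$. Its other end therefore lies in $A_j(3)$ for an insulated $B_j$, or in the window. These sets have total measure at most $\alpha$.

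For (c), suppose that a component contains a vertex $v\in H$ with $\operatorname{dist}_H(S,v)>2$. Every neighbor of $v$ in $W\setminus(Q\cup U)$ is again such a vertex. Thus, the component lies in $H$ and avoids $L$ and $Q$, so it is not big by the stopping rule. Every other component lies in the union of $W\setminus H$ and the sets $A_j(3)$ with $B_j$ insulated. Its measure is at most $1/r+\alpha\le1-1/r$. ∎

**Definition 3.2.** A *splitting* is a tuple $(Q,U,F,Y)$ such that

- $Q$ is the vertex set of a given family of chains;
- $U$ and $F$ are disjoint subsets of $Y\subseteq V\setminus Q$;
- every chain that starts in $U$ and avoids $Q\cup F$ stays in $Y$.

We write $Z=Q\cup U\cup F$ and call the components of $G-Z$ the *parts*. For a probability measure $\nu$, the splitting is *η-fine* if $Y$ and every part have measure at most $\eta$.

**Lemma 3.3.** *Given lengths $\ell$, numbers $c_v\ge0$, a probability measure $\nu$, and $0<\eta\le1/3$, one can compute in polynomial time an η-fine splitting in which $Q$ is given by $\operatorname{poly}(r,1/\eta)$ short chains and $c(F)\le2\sum_vc_v\ell_v$.*

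*Proof.* Let $J=\lceil r\ln(1/\eta)\rceil$. Start with $Q=U=\emptyset$. In each of $J$ phases, apply Lemma 3.1 with $\alpha=\eta/J$ to every component of $G-Q-U$ of measure greater than $\eta$, and add the resulting sets to $Q$ and $U$. Each phase treats fewer than $1/\eta$ components. At the end, all components have measure at most $\eta$.

Let $Y$ be the set of last vertices of short chains that start in $U$ and avoid $Q$. Given such a chain, let $u$ be its last vertex in $U$, and let $W$ be the component that was being treated when $u$ was chosen. From $u$ onwards, the chain stays in $W$. Its last vertex is thus counted in Lemma 3.1(b) for $W$. Hence, $\nu(Y)\le J\alpha=\eta$.

For $v\notin Q$, let $d(v,a)$ be the least length of a chain from $U$ to $(v,a)$ that avoids $Q$. Let $d_1(v)\le d_2(v)$ be the two smallest of these values over distinct labels $a$. For $\rho\in[0,1)$, put
$$F=\{v\notin Q\cup U:\ d_i(v)\le\rho<d_i(v)+\ell_v\text{ for some }i\in\{1,2\}\}.$$
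Then $F\subseteq Y\setminus U$. For uniformly random $\rho$, a vertex $v$ lies in $F$ with probability at most $2\ell_v$. Only polynomially many different sets $F$ occur, and we take the cheapest.

It remains to check the last condition of Definition 3.2. Call $(v,a)$ *active* if $d(v,a)\le\rho$ or $d_2(v)\le\rho$. All pairs at vertices of $U$ are active, and the vertex of an active pair lies in $Y$. Let $(u,a)$ be active with $u\notin F$, and let it force $(v,b)$ with $v\notin Q$. We show that $(v,b)$ is active.

If $u\in U$, then $d(v,b)=0$. So let $u\notin U$.

- If $d_2(u)>\rho$, then $d(u,a)=d_1(u)\le\rho$. Since $u\notin F$, we get $d(v,b)\le d_1(u)+\ell_u\le\rho$.
- If $d_2(u)\le\rho$, then two distinct labels $a'$ satisfy $d(u,a')+\ell_u\le\rho$. Across a bijection, they force two distinct labels of $v$, so $d_2(v)\le\rho$. Across a clause, one of them forces $b$, so $d(v,b)\le\rho$. ∎

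### 3.2 Fixing the labels on a separator

We now choose the lengths so that the splitting suits an unknown solution.

**Proposition 3.4.** *Let $h_v(a)\ge0$ be scalar costs, $\nu$ a probability measure, and $0<\eta\le1/3$. In time $N^{\operatorname{poly}(r,1/\eta)}$, one can compute a list of η-fine splittings, each with a set of* candidate *labelings of $Q$, such that the following holds.*

*(a) In each splitting, all vertices of $F$ are deletable and $\sum_{v\in F}h_v(\star)\le\eta$.*

*(b) For every feasible $\lambda^*$ with $h(\lambda^*)\le1$, at least half of the splittings are* suitable*, meaning that $\lambda^*|_Q$ is a candidate and $h(\lambda^*;Y)\le4\eta$.*

*Proof.* Put $c_v=\min\{1,h_v(\star)+1/n\}$ if $v$ is deletable, and $c_v=1$ otherwise. Let $K$ bound the number of chains in Lemma 3.3 with parameter $\eta/4$. Set
$$\kappa=\frac1{Kn|\Sigma|},\qquad T=\left\lceil\frac{4\log_2(2n)}{\kappa\eta}\right\rceil .$$

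Start with $x_v=z_v=1$ for all $v$. In each of $T$ rounds, apply Lemma 3.3 with parameter $\eta/4$, the measure $\frac12(\nu+z/z(V))$, and the lengths
$$\ell_v=\frac{\eta\,x_v}{2c_v\,x(V)} .$$
Let $L(v)\le K|\Sigma|$ be the number of inner positions that $v$ occupies in the resulting chains. Multiply each $x_v$ by $1+\kappa L(v)/c_v$, and double $z_v$ for $v\in Y$.

Each splitting is η-fine for $\nu$ and has $c(F)\le\eta<1$. This gives (a).

The chains are short, so $\sum_v\ell_vL(v)\le K$. Hence, $x(V)$ grows by a factor of at most $1+2K\kappa/\eta$ per round. Since $\kappa L(v)/c_v\le1$ and $1+s\ge2^s$ on $[0,1]$, the average $\bar L(v)$ over all rounds satisfies
$$\frac{\kappa T\bar L(v)}{c_v}\le\log_2x_v\le\log_2n+\frac{3K\kappa T}{\eta}.$$
Thus, $\bar L(v)\le4Kc_v/\eta$. Likewise, $z(V)$ grows by a factor of at most $1+\eta/2$ per round. So each vertex lies in $Y$ in at most $\log_2n+\frac34\eta T\le\eta T$ rounds.

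Now let $\lambda^*$ be feasible with $h(\lambda^*)\le1$. Its deleted vertices have total $c$-value at most $2$. On average over the list, it deletes at most $8K/\eta$ inner positions of the chains, and $h(\lambda^*;Y)\le\eta$. By Markov's inequality, at least half of the splittings have both $h(\lambda^*;Y)\le4\eta$ and at most $34K/\eta$ deleted positions, including the ends of the chains.

To generate the candidates, guess the deleted positions. They cut the chains into at most $35K/\eta$ segments. On a segment $(v_1,a_1),\dots,(v_s,a_s)$, guess the last index $t$ with $\lambda^*(v_t)\ne a_t$, if there is one, and guess $\lambda^*(v_t)$. After $t$, the labels are the $a_i$. For $i<t$, we have $\lambda^*(v_i)\neq a_i$, since forcing would otherwise give $\lambda^*(v_t)=a_t$. Moreover, for either type of constraint, a label of $v_{i+1}$ other than $a_{i+1}$ determines the label of $v_i$. So the guesses determine $\lambda^*$ on $Q$, and there are $N^{\operatorname{poly}(r,1/\eta)}$ of them. ∎

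The labels on $U$ cannot be guessed, but they can be overwritten.

**Lemma 3.5.** *Let $(Q,U,F,Y)$ be a splitting in which all vertices of $F$ are deletable. Let $\lambda^*$ be feasible, and let $\lambda_1$ arise from it by deleting $F$. Let $\lambda_0$ be a labeling of $Q\cup Y$ that respects the lists and constraints inside $Q\cup Y$ and agrees with $\lambda_1$ on $Q\cup F$.*

*Then some feasible $\lambda'$ equals $\lambda_0$ on $Z$, equals $\lambda^*$ outside $Y$, and has $\lambda'(v)\in\{\lambda_0(v),\lambda^*(v)\}$ for all $v\in Y$.*

*Proof.* The labeling $\lambda_1$ is feasible. Start with $X=U$. As long as a pair $(u,\lambda_0(u))$ with $u\in X$ forces a pair $(v,b)$ with $v\notin X\cup Q\cup F$, add $v$ to $X$. By induction, $(v,b)$ ends a chain from $U$ that avoids $Q\cup F$. Hence, $v\in Y$ and $\lambda_0(v)\in\{b,\star\}$.

Let $\lambda'$ equal $\lambda_0$ on $X$ and $\lambda_1$ elsewhere. Constraints inside $X\cup Q\cup F$ hold because of $\lambda_0$. Constraints inside $V\setminus X$ hold because of $\lambda_1$. Any other edge joins some $u\in X$ to some $v\notin X\cup Q\cup F$. Then $u$ is deleted, or its label forces nothing across this edge. In the latter case, the constraint is a clause that $\lambda_0(u)$ already satisfies. ∎

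### 3.3 The algorithm

The next lemma shows that weighted sums lose almost nothing on many small independent pieces, provided that each piece has its own weights. For $1/\gamma\in\mathbb N$, let $\Omega=\{\gamma,2\gamma,\dots,1\}^p$.

**Lemma 3.6.** *Let $y'_1,\dots,y'_m\in\mathbb R^p_{\ge0}$ satisfy $\|y'_i\|_1\le\gamma^4M$ and $\sum_i\|y'_i\|_1\le M$. For all $i$ and all $w\in\Omega$, let $y_{i,w}\ge0$ satisfy $w\cdot y_{i,w}\le\sigma\,w\cdot y'_i$. Then there are $w^1,\dots,w^m\in\Omega$ with*
$$\sum_iy_{i,w^i}\le\sigma\sum_iy'_i+4\sigma\gamma M\cdot\mathbf 1 .$$

*Proof.* Put $e_0=0$. Given $e_{i-1}$, let $u$ be its positive part $e_{i-1}^+$ scaled to Euclidean norm $1$, or $u=0$ if that part vanishes. Choose $w^i\in\Omega$ with $u\le w^i\le u+\gamma\mathbf 1$. Put $\xi_i=y_{i,w^i}-\sigma y'_i$ and $e_i=e_{i-1}+\xi_i$.

We have $u\cdot y_{i,w^i}\le w^i\cdot y_{i,w^i}\le\sigma\,w^i\cdot y'_i$, so $u\cdot\xi_i\le\sigma\gamma\|y'_i\|_1$. Since $\gamma\mathbf 1\le w^i\le\mathbf 1$, we also have $\|\xi_i\|_2\le2\sigma\|y_i'\|_1/\gamma$. Therefore,
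$$\|e_i^+\|_2^2\le\|e_{i-1}^++\xi_i\|_2^2\le\|e_{i-1}^+\|_2^2+2\sigma\gamma\|e_{i-1}^+\|_2\|y'_i\|_1+4\sigma^2\gamma^2M\|y'_i\|_1 .$$
Let $R=\max_i\|e_i^+\|_2$ and $A=\sigma\gamma M$. Summing gives $R^2\le2AR+4A^2$, so $R\le4A$. ∎

To apply the lemma, we need parts on which the unknown solution is cheap. Algorithm 1 searches for them by reweighting. It uses the parameters
$$\delta=\gamma^4,\qquad\eta=\frac{\delta}{9\sigma},\qquad m=\lfloor2/\eta\rfloor+1,\qquad\tau=\left\lceil\frac{2\log_2(2n)}{\delta}\right\rceil .$$

> **Algorithm 1** (one trial, for costs scaled so that the target is $f\le\mathbf 1$)
>
> Put $h_v(a)=\|f_v(a)\|_1/p$, $q_v=1$ for all $v$, and $P=\emptyset$. Repeat the following round $\tau$ times, and return $P$.
>
> 1. Draw a uniformly random splitting from the list of Proposition 3.4 for $h$, $\eta$, and $\nu=q/q(V)$.
> 2. Merge its parts into groups $V_1,\dots,V_m$, possibly empty, with $\nu(V_i)\le\eta$.
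> 3. For each candidate $\pi$, extended by $\star$ on $F$:
>    - compute $\lambda_0=\mathrm{WS}_\sigma(\mathbf 1,Y,\pi)$, and skip $\pi$ if this is infeasible;
>    - compute $\lambda_{i,w}=\mathrm{WS}_\sigma(w,V_i,\lambda_0|_Z)$ for all $i$ and all $w\in\Omega$;
>    - for each $(w^1,\dots,w^m)\in\Omega^m$, add to $P$ the labeling that equals $\lambda_0$ on $Z$ and $\lambda_{i,w^i}$ on each $V_i$.
> 4. Draw $i\in\{1,\dots,m\}$ uniformly, and double $q_v$ for all $v\in V_i$.

For Step 2, merge two groups of measure at most $\eta/2$ as long as possible. All labelings in $P$ are feasible because no edge joins two different groups.

**Theorem 3.7.** *Let $0<\varepsilon\le1$. For a $p$-objective labeling problem on a $K_r$-minor-free graph, a $(\sigma+\varepsilon,\dots,\sigma+\varepsilon)$-approximation can be computed with probability at least $1-2^{-N}$, using $N^{\operatorname{poly}(r,p,\sigma,1/\varepsilon)}$ time and calls to $\mathrm{WS}_\sigma$.*

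*Proof.* Put $\varepsilon'=\varepsilon/(3\sigma)$ and $\gamma=1/\lceil9p/\varepsilon'\rceil$. First suppose that the costs are scaled so that some feasible $\lambda^*$ has $f(\lambda^*)\le\mathbf 1$. Then $h(\lambda^*)\le1$. Call a round *successful* if its splitting is suitable for $\lambda^*$ and $h(\lambda^*;V_i)\le\delta$ for all $i$.

*A successful round finds a good labeling.* Consider the candidate $\pi=\lambda^*|_Q$. The labeling $\lambda_1$ of Lemma 3.5 extends $\pi$, deletes $F$, and has $h(\lambda_1;Y)\le5\eta$. Hence, $h(\lambda_0;Y)\le5\sigma\eta$. The labeling $\lambda'$ of Lemma 3.5 thus satisfies
$$h(\lambda';Y)\le5\sigma\eta+4\eta\le\delta .$$
It follows that $f(\lambda')\le(1+p\delta)\mathbf 1$, that $\|f(\lambda';V_i)\|_1\le2p\delta$ for all $i$, and that $\|f(\lambda')\|_1\le2p$.

Since $\lambda'$ extends $\lambda_0|_Z$, Lemma 3.6 applies with $y'_i=f(\lambda';V_i)$, $y_{i,w}=f(\lambda_{i,w};V_i)$, and $M=2p$. So some $\lambda\in P$ satisfies
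$$f(\lambda)\le\sigma f(\lambda')+8\sigma\gamma p\,\mathbf 1\le\sigma(1+\varepsilon')\mathbf 1. \tag{1}$$

*A successful round occurs with inverse polynomial probability.* Say that a round *makes progress* if the group drawn in Step 4 has $h(\lambda^*;V_i)>\delta$. Whatever happened earlier, a round is successful or makes progress with probability at least $1/(2m)$. With probability at least $(2m)^{-\tau}$, this holds for all rounds.

Not all rounds can make progress. Otherwise, since $q(V)$ grows by a factor of at most $1+\eta$ per round, we would get
$$\tau\delta<\sum_vh_v(\lambda^*(v))\log_2q_v\le\log_2q(V)\le\log_2n+2\eta\tau\le\log_2n+\tau\delta/2,$$
contrary to the choice of $\tau$. Hence, a trial achieves (1) with probability at least $(2m)^{-\tau}\ge N^{-\operatorname{poly}(p,\sigma,1/\varepsilon)}$.

*All targets.* Let each $b_j$ range over $1/(4\sigma)$ and the powers $(1+\varepsilon')^k$, $k\ge0$, up to the first one exceeding the sum of all costs. For each of the polynomially many vectors $b$, divide objective $j$ by $b_j$ and repeat Algorithm 1. With polynomially many repetitions, the following holds with probability at least $1-2^{-N}$: for every $b$ such that some feasible labeling has $f\le b$, we find one with $f\le\sigma(1+\varepsilon')b$.

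Given a feasible $\lambda^*$, take the least $b\ge f(\lambda^*)$. If $f_j(\lambda^*)>0$, the factor in objective $j$ is at most $\sigma(1+\varepsilon')^2\le\sigma+\varepsilon$. If $f_j(\lambda^*)=0$, the value obtained is an integer smaller than $1$, hence zero. ∎

## 4 Applications

### 4.1 Problems with an exactly solvable weighted sum

Let $\Sigma=\{0,1\}$, and give each arc $(u,v)$ of a digraph the clause "$\lambda(u)=0$ or $\lambda(v)=1$". Encode a labeling by $y_v=[\lambda(v)=1]$ and $z_v=[\lambda(v)\ne0]$. Feasibility then reads
$$y_v\le z_v\quad(v\in V),\qquad y_u\le z_v\quad\text{for each arc }(u,v). \tag{2}$$
Lists and fixed labels add conditions of the form $y_v=0$, $z_v=1$, or $z_v\le y_v$, and all costs are affine in $(y,z)$. This is a closure problem [23]. Its relaxation is integral, and it is solvable in polynomial time for costs of any sign. Thus, $\sigma=1$.

Subdivide the arcs by deletable vertices, and give $s$ and $t$ the lists $\{1\}$ and $\{0\}$. The possible sets of deleted vertices are then exactly the sets that meet every $s$-$t$-path.

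**Corollary 4.1.** *For fixed $r$, $p$, and $\varepsilon$, the $p$-objective minimum $s$-$t$-cut problem on digraphs whose underlying graph has no $K_r$ minor admits a randomized polynomial-time $(1+\varepsilon,\dots,1+\varepsilon)$-approximation. Both arcs and vertices may be cut.*

Adding a supersource and a supersink increases $r$ by at most two, so any number of sources and sinks is allowed.

In network flow interdiction, one removes arcs within a budget $B$ so as to minimize the maximum flow. Put two deletable vertices on each arc, with deletion costs (capacity, 0) and (0, removal cost). The max-flow min-cut theorem gives the following.

**Corollary 4.2.** *In minor-free networks with any number of sources and sinks, one can find in randomized polynomial time a removal set of cost at most $(1+\varepsilon)B$ whose remaining flow is at most $1+\varepsilon$ times the optimum for budget $B$.*

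The splittings also apply to a single objective problem. For a digraph with arc capacities and vertex weights $\omega\ge0$, the *expansion* is the minimum of
$$\frac{\operatorname{cap}(\delta^+(S))}{\min\{\omega(S),\omega(V\setminus S)\}}$$
over all $S$ for which the denominator is positive. The general approximation ratio is $O(\sqrt{\log n})$ [1], and constant ratios are known for undirected minor-free graphs [17]. The next result is proved in the appendix.

**Corollary 4.3.** *Expansion admits a deterministic polynomial-time approximation scheme on $K_r$-minor-free digraphs.*

### 4.2 Problems with a σ-approximation for the weighted sum

In *Potts labeling*, which includes multiway cut, each vertex pays for its label and each edge pays if its ends have different labels. The restricted weighted sum problems are again of this form and have a 2-approximation for any number of labels [18]. The same is true of minimum weight 2-SAT [15].

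On minor-free graphs, Theorem 3.7 therefore gives $2+\varepsilon$ for the $p$-objective versions of both problems, where [5] gives $2p+\varepsilon$. Any better algorithm for the restricted weighted sum problems improves these guarantees accordingly.

## 5 An approximation result for maximization problems

For maximization objectives, supported solutions give no useful guarantee [5]. By applying splittings recursively, we can nevertheless approximate every feasible point from both sides.

**Theorem 5.1.** *Fix $r$, $p$, and $0<\varepsilon\le1$. For a labeling problem on a $K_r$-minor-free graph, one can compute deterministically, in time $N^{\operatorname{polylog}N}$, a set $P$ of feasible labelings such that, for every feasible $\lambda^*$, some $\lambda\in P$ satisfies*
$$(1-\varepsilon)f_j(\lambda^*)\le f_j(\lambda)\le(1+\varepsilon)f_j(\lambda^*)\qquad(j=1,\dots,p).$$

*Proof.* For each $j$, guess $b_j$, either zero or a power of two, with $b_j/2\le f_j(\lambda^*)\le b_j$. Remove from the lists all labels whose $j$-th cost exceeds $b_j$. With $M=\lceil8n/\varepsilon\rceil$ and $0/0=0$, define the rounded costs
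$$g_{v,j}(a)=1+\lfloor Mf_{v,j}(a)/b_j\rfloor .$$
There are only polynomially many possible vectors $g(\lambda)$, and $\|g(\lambda^*)\|_1\le2pM$.

It suffices to find $\lambda$ with
$$\|g(\lambda)-g(\lambda^*)\|_1\le\varepsilon'\|g(\lambda^*)\|_1,\qquad\varepsilon'=\frac{\varepsilon}{8p}.$$
Indeed, this gives $|f_j(\lambda)-f_j(\lambda^*)|\le b_j(2p\varepsilon'+n/M)\le\varepsilon b_j/2$.

Put $I=\lfloor\log_2n\rfloor+1$ and $\eta=\varepsilon'/(36I)$. We describe a recursive procedure for *subinstances*, that is, induced subgraphs with possibly smaller lists. It returns a set of feasible labelings, at most one per cost vector. For the empty graph, it returns the empty labeling.

Otherwise, it tries every positive integer $\mu\le pn(M+1)$ and applies Proposition 3.4 with $h=\|g\|_1/\mu$ and the uniform measure. For each splitting and each candidate $\pi$, it does the following.

1. Recursively solve the subinstance on $Y$ in which $F$ must be deleted and only labels compatible with $\pi$ are allowed. Let $\lambda_0$ consist of $\pi$ and a returned labeling of least $h$-value. If none is returned, skip $\pi$.
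2. Recursively solve each part, allowing only labels compatible with $\lambda_0|_Z$.
3. Combine $\lambda_0|_Z$ with the results, one part after another, retaining one labeling per cost vector. Discard infeasible labelings.

The set $Y$ and the parts have at most half as many vertices as the subinstance. So the recursion depth is at most $I$. Each call takes $N^{\operatorname{poly}(r,1/\eta)}$ steps and recursive calls, which gives the running time.

We claim that, on subinstances with fewer than $2^i$ vertices, every feasible $\lambda^*$ is approximated with relative $\ell_1$-error at most
$$E_i=(1+18\eta)^i-1 .$$
Since $E_I\le e^{\varepsilon'/2}-1\le\varepsilon'$, this proves the theorem.

The claim is trivial for the empty graph. Otherwise, take $\mu=\|g(\lambda^*)\|_1$, a suitable splitting, and $\pi=\lambda^*|_Q$. As before, $h(\lambda_1;Y)\le5\eta$. By induction, $h(\lambda_0;Y)\le(1+E_{i-1})5\eta\le10\eta$. The labeling $\lambda'$ of Lemma 3.5 thus has $h(\lambda';Y)\le14\eta$, and hence
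$$\|g(\lambda')-g(\lambda^*)\|_1\le18\eta\mu .$$
Its restriction to each part is feasible for the corresponding subinstance. By induction, the combined result is within $E_{i-1}(1+18\eta)\mu$ of $g(\lambda')$. The total error is at most $E_i\mu$. ∎

The theorem applies whichever objectives are minimized and whichever are maximized. For example, it gives a quasi-polynomial scheme for knapsack problems with minor-free precedence constraints and a fixed number of profits and budgets, where each budget may be exceeded by a factor $1+\varepsilon$. For $p=1$, it gives a quasi-polynomial scheme for weighted 2-SAT with clause and variable deletions, a problem that is hard to approximate within any constant factor on general graphs [19].

## 6 Conclusion

For labeling problems on minor-free graphs, the factor $p$ is not a limitation of the weighted sum algorithm. It arises from using one weight vector on the whole instance, and it disappears once a separator is fixed and the weights vary between its sides.

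Three questions remain open. The first is whether Theorem 3.7 can be derandomized in polynomial time. The second is whether maximization objectives can be handled in polynomial time when the weighted sum is exactly solvable. The third is whether the results extend to all submodular pairwise costs on ordered label sets, where a chain no longer determines the labels of its vertices.

## Appendix A. Proof of Corollary 4.3

Let $0<\varepsilon\le1$, let $\phi$ be the expansion, and let $S^*$ attain it. The case $\phi=0$ is detected by minimum cut computations between vertices of positive weight. By also running the algorithm on the reversed digraph, we may assume that $\omega(S^*)\le\omega(V)/2$. Put $B=\phi\,\omega(S^*)$.

Use the model of Section 4.1, in which only the subdividing vertices are deletable. Let $S(\lambda)$ be the set of original vertices labeled $1$. Let $\operatorname{cap}(\lambda)$ be the capacity of the deleted arcs, which is at least $\operatorname{cap}(\delta^+(S(\lambda)))$. Some feasible $\lambda^*$ has $S(\lambda^*)=S^*$ and $\operatorname{cap}(\lambda^*)=B$.

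Guess $\phi'\in[(1+\varepsilon)\phi,(1+\varepsilon)^2\phi]$ and $\mu\in[5B,10B]$. Define
$$g(\lambda)=\operatorname{cap}(\lambda)-\phi'\omega(S(\lambda)),\qquad h(\lambda)=\frac{\operatorname{cap}(\lambda)+\phi'\omega(S(\lambda))}{\mu}.$$
Then $h(\lambda^*)\le1$ and $g(\lambda^*)\le-\varepsilon\mu/10$.

Apply Proposition 3.4 with $\nu=\omega/\omega(V)$ and $\eta=\varepsilon/140$, and try all splittings and candidates. For each, let $\lambda_0$ minimize $h(\cdot\,;Y)$ among the feasible labelings that extend the candidate and delete $F$. For a suitable splitting and the right candidate, the labeling $\lambda'$ of Lemma 3.5 has $h(\lambda';Y)\le9\eta$. Therefore,
$$g(\lambda')\le g(\lambda^*)+13\eta\mu<0,\qquad\omega(S(\lambda'))\le(\tfrac12+\eta)\,\omega(V).$$

Fix $\lambda_0|_Z$, and minimize $g$ over the relaxation of (2) subject to this weight bound. Without the bound, the feasible region is a product of integral polytopes, one for each part. An optimal vertex of the linear program lies on an edge or at a vertex of this product, so it is fractional in at most one part. Relabel that part so as to minimize $g$.

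The resulting labeling has $g<0$ and $\omega(S)\le(\frac12+2\eta)\omega(V)$. Hence, $0<\omega(S)<\omega(V)$, and the ratio of $S$ is at most
$$\phi'\,\frac{1+4\eta}{1-4\eta}=(1+O(\varepsilon))\,\phi .\qquad∎$$
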